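# Exact Minimax Constants in Nonparametric Regression over $\mathbf L_p$-Classes of Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Summary.** A periodic function of $d\ge2$ variables has its mixed derivative of order $\alpha$ bounded in $\mathbf L_p$, $1<p\le\infty$. It is estimated in $\mathbf L_r$, where $r\ge 1$ and $\max(r,2)<(2\alpha+1)p$. The exact asymptotics of the minimax risk is found for Gaussian white noise and, under an additional smoothness condition, for Gaussian regression with equidistant design. It equals Pinsker's bound modified by two Gaussian moments and by the best constant $\Lambda$ in an inequality for conditional expectations. If $p\le2$ or $r\le4\alpha+2$, then $\Lambda=1$ and the answer is explicit. For large $p$ and $r$ one has $\Lambda>1$. The bound is attained by a local James–Stein estimator.

*AMS subject classification:* 62G08, 62C20, 42B25.

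*Key words:* asymptotic minimax risk, Pinsker's constant, mixed smoothness, hyperbolic cross, nonlinear estimator.

## 1 Introduction

Pinsker (1980) computed the minimax $\mathbf L_2$-risk over ellipsoids up to a factor $1+o(1)$, and Nussbaum (1985) carried the result over to regression. Belitser and Levit (1996), whose paper is our starting point, treated general ellipsoids and equidistant designs. As they stress, it takes exact constants to choose among estimators with the same rate.

These results rest on two Hilbert norms, one for the class and one for the loss. Elsewhere exact constants are rare. Korostelev (1993) and Donoho (1994) found them for the uniform loss over Hölder classes. Donoho and Johnstone (1998) characterized the minimax $\mathbf L_2$-risk over Besov bodies. Their answer is implicit, and it depends on the wavelet norm that defines the body. For a derivative bounded in $\mathbf L_p$ and a loss in $\mathbf L_r$, the rates go back to Nemirovski (1985). We know of no explicit constant in the literature for this problem with $r<\infty$, except when $p=r=2$.

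We solve the problem for classes with a bounded mixed derivative in $d\ge2$ variables, in the range stated in the Summary. Earlier statistical work on these classes concerns rates (Lin (2000), Neumann (2000)) or the Hilbert case (Ingster and Stepanova (2009)). For their approximation theory see Dũng, Temlyakov and Ullrich (2018) and Malykhin and Temlyakov (2026).

The effective frequencies fill about $(\log n)^{d-1}$ dyadic rectangles of equal volume and different shapes. We prove that every sum of bounded components living on these rectangles, even a deterministic one, is asymptotically a normal mixture. Applied to the estimation error, this converts the $\mathbf L_r$-loss into local quadratic losses. Applied to test functions, it converts the $\mathbf L_p$-constraint into local quadratic constraints. Pinsker's calculation then works locally. What remains is to find the worst distribution of the signal's energy over locations and shapes. For small $r$ it is the uniform one, and for large $p$ and $r$ it is not.

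Several tools are borrowed. Lemma 2 is a qualitative variant of the "Beck gain" of Beck (1989) and Bilyk, Lacey and Vagharshakyan (2008). Lemma 3 uses the product device of McLeish (1974) and the Cauchy–Schwarz argument of Babai, Nisan and Szegedy (1992). Block shrinkage goes back to Efroimovich and Pinsker (1984) and Cai (1999). For $p=\infty$ our prior is built from the sign of a Gaussian field, like the extremal example in the little Grothendieck theorem (see Pisier (2012)).

## 2 The model and main results

Let $\mathbb T^d=[0,1)^d$, $d\ge2$, and let $\|\cdot\|_p$ be the norm of $\mathbf L_p(\mathbb T^d)$. A Fourier multiplier and its symbol are denoted by the same letter. For $k\in\mathbb Z^d$ put $\bar k_i=\max(|k_i|,1)$ and $\langle k\rangle=\prod_i\bar k_i$.

For $\alpha>0$ let $\partial^\alpha$ have the symbol $\mathsf m(k)=\prod_{i:k_i\ne0}(\mathrm ik_i)^\alpha$. For integer $\alpha$ and functions with zero mean in each variable, this is $(2\pi)^{-\alpha d}\partial_1^\alpha\cdots\partial_d^\alpha$. We consider the class of real functions
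$$\Theta=\Theta_p(Q)=\{f:\ \|\partial^\alpha f\|_p^2\le Q\},\qquad 1<p\le\infty .$$
It is an ellipsoid only for $p=2$. The observations are either
$$Y_i=f(i/n_0)+\sigma\xi_i,\qquad i\in\{1,\dots,n_0\}^d,\quad n=n_0^d,\tag{2.1}$$
with independent standard normal $\xi_i$, or
$$Y=f+\epsilon W,\qquad \epsilon=\sigma n^{-1/2},\tag{2.2}$$
with standard white noise $W$. For $1\le r<\infty$ the minimax risk is
$$R_n=\inf_{\hat f}\sup_\Theta\mathbf E_f\|\hat f-f\|_r^2 .$$

Denote
$$q=\frac p{p-1},\quad \bar r=\max(r,2),\quad \beta=\frac1{2\alpha+1},\quad \gamma_r=(\mathbf E|\xi|^r)^{1/r},\quad \mu_n=\frac{2^d(\beta\ln n)^{d-1}}{(d-1)!},$$
where $\xi$ is standard normal and $q=1$ for $p=\infty$. With $\kappa=\int_0^1(1-x^\alpha)^2dx$, Pinsker's bound for $\Theta_2(Q)$ is
$$P_n(Q)=\min_{c>0}\{Qc^2+\kappa\mu_n\epsilon^2c^{-1/\alpha}\}=Q^\beta\psi^2,\qquad \psi^2=(2\alpha+1)^\beta\Big(\frac{\alpha\mu_n\epsilon^2}{\alpha+1}\Big)^{2\alpha\beta}.\tag{2.3}$$

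One more constant is needed. Write $\mathbb N=\{0,1,\dots\}$ and $|\mathbf m|=\sum_i|m_i|$. A *box of level* $\mathbf m\in\mathbb N^d$ is a dyadic box with sides $2^{-m_i}$, and $E_{\mathbf m}$ denotes averaging over these boxes. Let $y$ be uniform on the simplex $\Sigma=\{y\ge0:\sum y_i=1\}$. For an integer $K\ge1$ and $\mathbf c\in\mathbb N^d$, let $\pi_{\mathbf c}$ be the probability that $\lfloor Ky_i\rfloor=c_i$ for all $i$. Define
$$\Lambda=\sup\Big\{\Big\|\Big(\sum_{\mathbf c}\pi_{\mathbf c}(E_{\mathbf c}G_{\mathbf c})^{2\beta}\Big)^{1/2}\Big\|_r:\ \Big\|\Big(\sum_{\mathbf c}\pi_{\mathbf c}G_{\mathbf c}^2\Big)^{1/2}\Big\|_p\le1\Big\}.\tag{2.4}$$
The supremum is over all $K$ and all functions $G_{\mathbf c}\ge0$ that are constant on the dyadic cubes of side $2^{-K}$.

We use two conditions:
$$\mathcal F_1:\quad \bar r<(2\alpha+1)p,$$
$$\mathcal F_2:\quad \alpha>\frac1p\quad\text{and}\quad \alpha':=\alpha-\Big(\frac1p-\frac1{\bar r}\Big)_+>\frac{d\alpha}{2\alpha+1}.$$
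*Condition $\mathcal F_1$ is assumed throughout. Condition $\mathcal F_2$ is assumed in model (2.1) only.*

**Remark 1.** For $r\ge2$, $\mathcal F_1$ is the usual "regular zone" of nonparametric estimation. For $r=2$ it says that $\alpha>(1/p-1/2)_+$. Condition $\mathcal F_2$ makes aliasing negligible. For $d=2$ and $p\ge\bar r$ it reads $\alpha>1/2$.

**Proposition 1.** *One has $1\le\Lambda<\infty$. Moreover:*

(i) *$\Lambda=1$ if $p\le2$ or $r\le4\alpha+2$;*

(ii) *$\Lambda>1$ if $r>3(2\alpha+1)+4\sqrt{\alpha(2\alpha+1)}$.*

Case (ii) is compatible with $\mathcal F_1$ whenever $p\ge6$.

**Theorem 1.** *In either model,*
$$R_n\ge\gamma_r^2\Lambda^2P_n(\gamma_q^2Q)(1+o(1)).$$

We now construct the estimator for model (2.2); Lemma 1 below adapts it to (2.1). It depends on three positive integers $B,w,b$, with $b\ge d$.

Fix a smooth $\chi\ge0$, supported in $[-1,1]$, such that $\sum_{l\in\mathbb Z}\chi^2(t-l)=1$. For $\nu\in\mathbb N^d$ put
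$$\chi_\nu(k)=\prod_i\chi(B\log_2\bar k_i-\nu_i),\quad \mathbf j(\nu)=(\lfloor\nu_i/B\rfloor)_{i},\quad Y_\nu=\chi_\nu Y,\quad \sigma_\nu^2=\epsilon^2\sum_k\chi_\nu^2(k).$$
Then $\sum_\nu\chi_\nu^2=1$. Let $J=\lfloor-\alpha^{-1}\log_2\psi\rfloor$ and
$$\mathcal T=\{\mathbf t\in\mathbb N^d:\ |\mathbf t|=J,\ \min_it_i\ge\sqrt J\},$$
$$\mathcal N_{\mathbf t}=\{\nu:\ j_i(\nu)=t_i\text{ for }i<d,\ |j_d(\nu)-t_d|\le w\}.$$
We write $\mathbf t-b$ for $(t_1-b,\dots,t_d-b)$. Define
$$\hat f_\nu=\begin{cases}\big(1-\sigma_\nu^2/E_{\mathbf t-b}Y_\nu^2\big)_+Y_\nu,&\nu\in\mathcal N_{\mathbf t},\ \mathbf t\in\mathcal T,\\[2pt] \operatorname{sign}(Y_\nu)\big(|Y_\nu|-(|\mathbf j(\nu)|-J)_+\sigma_\nu\big)_+,&\text{otherwise},\end{cases}\qquad \hat f^M=\sum_\nu\chi_\nu\hat f_\nu.\tag{2.5}$$

**Theorem 2.** *For every $\delta>0$ there are $B,w,b$ such that, in either model and for all large $n$,*
$$\sup_\Theta\mathbf E_f\|\hat f^M-f\|_r^2\le(1+\delta)\gamma_r^2\Lambda^2P_n(\gamma_q^2Q).$$

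The two theorems give the main result.

**Corollary 1.** *Under $\mathcal F_1$ in model (2.2), and under $\mathcal F_1$ and $\mathcal F_2$ in model (2.1),*
$$R_n=\gamma_r^2\,\Lambda^2\,\big((2\alpha+1)\gamma_q^2Q\big)^{\frac1{2\alpha+1}}\Big(\frac{\alpha\mu_n\sigma^2}{(\alpha+1)n}\Big)^{\frac{2\alpha}{2\alpha+1}}(1+o(1)).$$
*The estimator (2.5), with suitable slowly growing $B,w,b$, is asymptotically minimax.*

**Remark 2.** We have no closed form for $\Lambda$ outside case (i), and we do not locate the transition between (i) and (ii). The cases $d=1$, $p=1$ and $r=\infty$ are not covered.

## 3 Examples

**Example 1.** Let $r=2$ and $\alpha>(1/p-1/2)_+$. In model (2.2), $\Theta_p(Q)$ is asymptotically exactly as hard as the ellipsoid $\Theta_2(\gamma_q^2Q)$. Nevertheless, for $p>2$ the optimality of linear estimators is lost.

**Corollary 2.** *In model (2.2) with $r=2<p\le\infty$, the minimax risk among linear estimators is at least*
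$$\Gamma(1+q/2)^{-2\beta/q}R_n(1+o(1)).$$
*The factor exceeds 1, and equals $(4/\pi)^\beta$ for $p=\infty$.*

**Example 2.** Let $d=2$, $\alpha=1$ and $p=\infty$. This is the class of functions with bounded mixed derivative, the two-dimensional counterpart of the Lipschitz class. Both conditions hold for every $r$. In either model,
$$R_n=\gamma_r^2\Big(\frac{8Q}{3\pi}\Big)^{1/3}\Big(\frac{\sigma^2\ln n}n\Big)^{2/3}(1+o(1)),\qquad1\le r\le6.$$
For $r\ge16$ the rate is the same, but the constant is strictly larger than this formula gives.

**Example 3.** Let $p=2$ and $r<4\alpha+2$. In model (2.2), $R_n=\gamma_r^2P_n(Q)(1+o(1))$.

## 4 Proofs

Constants $C$ may depend on parameters already fixed, but not on $n$ or $f$. Put $M=\operatorname{card}\mathcal T$. Then
$$M\sim\frac{J^{d-1}}{(d-1)!},\qquad \mu_n\sim2^d(\ln2)^{d-1}M,\qquad \psi^2\asymp2^{-2\alpha J}\asymp\epsilon^22^JM.$$

Let $A=2^{\alpha d/B}$ and $a_\nu=2^{\alpha|\nu|/B}$. On the support of $\chi_\nu$ we have $A^{-1}\le\langle k\rangle^\alpha/a_\nu\le A$. Put $\tilde\chi_\nu=a_\nu\chi_\nu/(A\mathsf m)$, so that $|\tilde\chi_\nu|\le\chi_\nu$. With $g=\partial^\alpha f$,
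$$f_\nu:=\chi_\nu f=Aa_\nu^{-1}g_\nu,\qquad g_\nu:=\tilde\chi_\nu g.$$

Let $\varphi_\nu$ be either of the families $\chi_\nu$, $\tilde\chi_\nu$. The Marcinkiewicz multiplier theorem and Khinchin's inequality give the Littlewood–Paley inequalities
$$\Big\|\Big(\sum|\varphi_\nu u|^2\Big)^{1/2}\Big\|_s\le C\|u\|_s,\qquad\Big\|\sum\varphi_\nu^*F_\nu\Big\|_s\le C\Big\|\Big(\sum F_\nu^2\Big)^{1/2}\Big\|_s,\qquad1<s<\infty.\tag{4.1}$$

For $j_i\ge1$, the $i$-th factor of $\varphi_\nu$ is the dilate by $2^{j_i}$ of one of finitely many smooth functions with compact support in $\mathbb R\setminus\{0\}$. By Poisson summation, the kernel of $\varphi_\nu$ is therefore bounded by a multiple of
$$\mathsf k_{\mathbf j}(x)=\prod_i2^{j_i}(1+2^{j_i}|x_i|)^{-2},\qquad\mathbf j=\mathbf j(\nu),\tag{4.2}$$
where $|x_i|$ is the distance to the nearest integer. The bound persists if we apply $2^{-j_i}\partial_i$ in some variables and $2^{j_i}\partial_i^{-1}$ in others with $j_i\ge1$.

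**Lemma 1.** *Under $\mathcal F_2$, model (2.1) is equivalent to*
$$Y=f+\Delta_f+\epsilon W,\qquad\sup_\Theta\|\Delta_f\|_{\bar r}\le C\psi n^{-c}\quad\text{for some }c>0.\tag{4.3}$$

*Proof.* Let $\mathcal I$ be trigonometric interpolation on the grid. For even $n_0$, normalize the highest frequency so that $\mathcal I$ is an isometry from the normalized $l_2$ into $\mathbf L_2$. Apply $\mathcal I$ to the data, and add independent white noise of level $\epsilon$ on the orthogonal complement of its range. This gives (4.3) with $\Delta_f=\mathcal If-f$.

Let $s=\max(p,\bar r)$. By (4.2) and Young's inequality, $\|\chi_\nu^2f\|_s\le C2^{-\alpha'|\mathbf j|}$. The Marcinkiewicz–Zygmund inequalities (Zygmund (1959), Ch. X) give
$$\|\mathcal I\chi_\nu^2f\|_{\bar r}\le C\prod_i(1+2^{j_i}/n_0)^{1/s}\|\chi_\nu^2f\|_s.$$
The term $\chi^2_\nu f$ is reproduced by $\mathcal I$ unless $2^{j_i+1}>n_0/2$ for some $i$. Since $\alpha'>1/s$, summation gives $\|\Delta_f\|_{\bar r}\le Cn^{-\alpha'/d}$. □

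Both theorems are proved in model (4.3), which includes (2.2). The added randomization can be averaged out because the loss is convex.

**Proof of Proposition 1.** The choice $G\equiv1$ gives $\Lambda\ge1$. Write $u_{\mathbf c}=E_{\mathbf c}G_{\mathbf c}$ and $s=\min(p,2)$. In case (i), $\beta\bar r\le s$, and Jensen's inequality gives
$$\Big\|\Big(\sum\pi_{\mathbf c}u_{\mathbf c}^{2\beta}\Big)^{1/2}\Big\|_r\le\Big(\int\sum\pi_{\mathbf c}u_{\mathbf c}^{\beta\bar r}\Big)^{1/\bar r}\le\Big(\int\sum\pi_{\mathbf c}G_{\mathbf c}^s\Big)^{\beta/s}\le1.$$
Otherwise $2<\beta r<p$, and the left side is at most $\|(\sum\pi_{\mathbf c}u_{\mathbf c}^2)^{1/2}\|_{\beta r}^\beta$. This is bounded by Stein's inequality for conditional expectations (Stein (1970)), applied in each variable.

For (ii), let $\omega=\pm1$ encode the $l$-th binary digit of $x_1$. The indices with $c_1<l$ have total weight $v=1-(1-l/K)^{d-1}$, and such values of $v$ are dense in $(0,1)$. For small $\eta$ put
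$$G_{\mathbf c}=1-\eta\omega/v\ \ (c_1<l),\qquad G_{\mathbf c}=1+\eta\omega/(1-v)\ \ (c_1\ge l).$$
Then $\sum\pi_{\mathbf c}G_{\mathbf c}^2=1+\eta^2/(v(1-v))$ is constant. Also $u_{\mathbf c}=1$ for $c_1<l$, and $u_{\mathbf c}=G_{\mathbf c}$ otherwise. Normalizing and expanding in $\eta$, we get
$$\ln\Lambda\ge\beta\eta^2\Big[\beta\Big(\frac r2-1\Big)-\frac{1-\beta}{1-v}-\frac1{2v}\Big]+O(\eta^3).$$
The bracket is positive for some $v$ if $\beta(r/2-1)>(\sqrt{1-\beta}+2^{-1/2})^2$. This is the condition in (ii). □

**Proof of Theorem 1.** Fix $K$ and an array $G$ in (2.4). By continuity we may assume that $G_{\mathbf c}>0$ and that the constraint is strict. Let $j=(\mathbf c,I)$ run over the pairs with $\pi_{\mathbf c}>0$ and $I$ a box of level $\mathbf c$. Let $u_j$ be the value of $E_{\mathbf c}G_{\mathbf c}$ on $I$.

Put $N=\psi^2/\epsilon^2\asymp2^JJ^{d-1}$. The *spectrum* of a random field is the sequence of second moments of its Fourier coefficients.

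*Step 1: Pinsker's priors.* Let
$$\mathcal K_{\mathbf c}=\{k:\ c_iJ/K+\sqrt J\le\log_2|k_i|\le(c_i+1)J/K-\sqrt J\ \text{ for all }i\}.$$
Summing first over $k_d$ and then comparing with an integral, we find for fixed $x>0$
$$\operatorname{card}\{k\in\mathcal K_{\mathbf c}:\langle k\rangle\le x2^J\}\sim\pi_{\mathbf c}\mu_nx2^J.\tag{4.4}$$
Similarly, if $k$ is uniform on $\{\langle k\rangle\le x2^J\}$, then $(J^{-1}\log_2\bar k_i)_i$ tends in law to the uniform distribution on $\Sigma$.

Let $f_j$ be independent centered stationary Gaussian fields with spectra
$$\epsilon^2\big((N_j/\langle k\rangle)^\alpha-1\big)_+,\qquad k\in\mathcal K_{\mathbf c},$$
and zero elsewhere. Choose $N_j$ so that $\partial^\alpha f_j(x)$ has variance $\pi_{\mathbf c}\gamma_q^2Qu_j^2$. By (4.4), $N_j\asymp2^J$. Given $f_j$ plus white noise of level $\epsilon$, the posterior variance of $f_j(x)$ is
$$\epsilon^2\sum_{k\in\mathcal K_{\mathbf c}}\big(1-(\langle k\rangle/N_j)^\alpha\big)_+\sim\pi_{\mathbf c}u_j^{2\beta}P_n(\gamma_q^2Q).\tag{4.5}$$
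Let $Z_j$ be $\partial^\alpha f_j$ normalized to unit variance, and let $\varrho_j$ be its covariance function. Its spectrum $s_j$ is a probability distribution on $\{\langle k\rangle\le C2^J\}$, with $s_j\le C/N$.

*Step 2: a prior on $\Theta$.* Identify the cubes of side $2^{-K}$ with the patterns $\omega=(\omega_{il})\in\{-1,1\}^{dK}$ of their binary digits. Let $\varsigma$ be a Fejér mean, of fixed degree, of $\operatorname{sign}\sin2\pi x$. Put
$$\varsigma_{il}(x)=\varsigma(2^{\lfloor lJ/K\rfloor}x_i),\qquad\phi_\omega=\prod_{i,l}\frac{1+\omega_{il}\varsigma_{il}}2,$$
$$\phi_j=\sum_{\omega\subset I}\phi_\omega,\qquad\Phi_j=\sqrt{\pi_{\mathbf c}}\sum_{\omega\subset I}G_{\mathbf c}(\omega)\phi_\omega.$$
The $\phi_\omega$ are nonnegative and sum to 1. For large $n$ they all have the same integral, by lacunarity. The polynomial $\phi_j$ contains only the $\varsigma_{il}$ with $l\le c_i$. Hence multiplication by $\phi_j$ changes each coordinate of a frequency in $\mathcal K_{\mathbf c}$ by a factor $1+o(1)$.

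Let $Z=\sum\Phi_jZ_j$ and $S^2=\sum\Phi_j^2$. Minkowski's inequality gives
$$0<S\le\sum_\omega\phi_\omega\Big(\sum_{\mathbf c}\pi_{\mathbf c}G_{\mathbf c}^2(\omega)\Big)^{1/2}.$$
So $S$ is bounded and, by Jensen's inequality, $\|S\|_p\le1-c$ with $c>0$. Define the random function $f$ by
$$\partial^\alpha f=\sqrt Q\,S\,F(Z/S),\qquad F(z)=\gamma_q^{1-q}|z|^{q-1}\operatorname{sign}z.$$
Here $F(\xi)$ has $p$-norm 1, and $\mathbf E\xi F(\xi)=\gamma_q$.

If $p=\infty$, then always $f\in\Theta$. If $p<\infty$, note that the correlation of $Z(x)$ and $Z(x')$ is at most $\sum_j|\varrho_j(x-x')|$ in modulus, and that $\|\varrho_j\|_2^2\le C/N$. Thus the variance of $\|\partial^\alpha f\|_p^p$ tends to zero, and $\mathbf P(f\in\Theta)\to1$. We set $\Delta_f=0$ for $f\notin\Theta$.

*Step 3: $f$ is nearly Gaussian.* Let $f_0=\sum\phi_jf_j$. Call a field *negligible* if its spectrum is at most $C/N$, has bounded sum, and has sum $o(1)$ over $\{\langle k\rangle\le x2^J\}$ for each fixed $x$. We claim that $\partial^\alpha(f-f_0)$ is negligible.

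Expand $F(z)=\gamma_qz+\sum_{m\ge3}c_m\mathrm{He}_m(z)$ in orthonormal Hermite polynomials. The terms with $m\ge3$ contribute a field with spectrum
$$Q\sum_mc_m^2\sum_{j_1,\dots,j_m}s_{j_1\dots j_m}^0*s_{j_1}*\cdots*s_{j_m}.$$
Here $s^0_{j_1\dots j_m}$ is the sequence of squared moduli of the Fourier coefficients of $S\prod_l(\Phi_{j_l}/S)$. For each $m$ these sequences have total mass $\|S\|_2^2$. The first two requirements follow.

For the third, fix $m$, let $k^1,\dots,k^m$ be independent with laws $s_{j_l}$, and let $k^0$ be arbitrary. By Step 1, with probability $1-o(1)$ uniformly in $k^0$, the numbers $|k_i^0|,\dots,|k_i^m|$ differ pairwise by factors exceeding $2m$, for every $i$. In that case
$$\langle k^0+\dots+k^m\rangle\ge2^{-d}\prod_i\max(|k_i^1|,|k_i^2|).$$
For independent uniform points $y^1,y^2$ of $\Sigma$ we have $\sum_i\max(y_i^1,y_i^2)>1$ almost surely, because $d\ge2$. So the product exceeds any fixed multiple of $2^J$ with probability $1-o(1)$. The tail in $m$ is controlled by $\sum c_m^2<\infty$.

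Now consider the linear term $\sqrt Q\gamma_qZ$. We have $\Phi_j=\sqrt{\pi_{\mathbf c}}\,u_j\phi_j+\Phi_j'$, where every monomial of $\Phi_j'$ contains some $\varsigma_{il}$ with $l>c_i$. Multiplication by $\Phi_j'$ increases $\langle k\rangle$ by a factor of at least $2^{\sqrt J}/C$ for $k\in\mathcal K_{\mathbf c}$. Hence $\Phi_j'Z_j$ is negligible.

What is left is $\sum\phi_j\partial^\alpha f_j$. It differs from $\partial^\alpha f_0$ by a negligible field, since multiplication by $\phi_j$ changes the value of $\mathsf m$ by a factor $1+o(1)$. The claim is proved.

Let $v_k$ be the spectrum of $\zeta=f-f_0+\Delta_f$. We assert that
$$\mathcal D:=\tfrac12\sum_k\ln(1+v_k/\epsilon^2)=o(N).\tag{4.6}$$
The term $\Delta_f$ contributes $o(N)$ by (4.3), so consider $f-f_0$. If $s$ is the spectrum of $\partial^\alpha(f-f_0)$, the corresponding value of $v_k/\epsilon^2$ is at most $CNs(k)(2^J/\langle k\rangle)^{2\alpha}$.

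- The range $\langle k\rangle\le2^J/x$ contributes at most $C\sum(2^J/\langle k\rangle)^{1/2}\le CNx^{-1/2}$.
- The range $\langle k\rangle>x2^J$ contributes at most $CNx^{-2\alpha}$.
- The range in between contributes $o(N)$.

Letting $x\to\infty$ gives (4.6).

*Step 4: comparison with a Gaussian experiment.* Let $\mathbf P$ be the joint law of $(f_j)$ and $Y=f_0+\zeta+\epsilon W$. Define $\mathbf P_0$ in the same way, with $\zeta$ replaced by an independent centered stationary Gaussian field $\zeta'$ with spectrum $v_k$. A coordinatewise calculation shows that the Kullback–Leibler divergence of $\mathbf P$ from $\mathbf P_0$ equals $\mathcal D$.

Let $\Pi$ project onto the frequencies with $v_k>\epsilon^2$. By (4.6) its rank is $o(N)$. Given any estimator $\hat f$, put $\tilde f=\hat f-\Pi Y$. Under $\mathbf P$,
$$\hat f-f=\big[\tilde f-(1-\Pi)f_0\big]+\big[\epsilon\Pi W-(1-\Pi)\zeta+\Delta_f\big].\tag{4.7}$$
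By (4.6), the second bracket has expected squared $\mathbf L_2$-norm $o(\psi^2)$.

Let $\Pi_{\mathbf c}$ project onto the frequencies in $\mathcal K_{\mathbf c}$. The map $T:(y_j)\mapsto\sum\phi_j\Pi_{\mathbf c}y_j$ is a contraction from $\bigoplus_j\mathbf L_2$ to $\mathbf L_2$. Indeed, different $\mathbf c$ give disjoint sets of frequencies, and $\sum_I\phi_{(\mathbf c,I)}^2\le1$. So under $\mathbf P_0$ we can realize
$$Y=T\big((Y_j)\big)+\epsilon(1-TT^*)^{1/2}W'+\zeta',\qquad Y_j=f_j+\epsilon W_j,$$
with independent white noises $W_j,W'$.

Given $(Y_j),W',\zeta'$, the field $f_0$ is a known function plus a centered Gaussian field $e$. The covariance operator of $e$ is at most $\epsilon^2$. By (4.5),
$$\operatorname{Var}e(x)\sim P_n(\gamma_q^2Q)\sum_j\pi_{\mathbf c}u_j^{2\beta}\phi_j^2(x).\tag{4.8}$$

Fix $x_0>0$ and put $\mathcal L(u)=\int\min(|u|/\psi,x_0)^r$. This functional is $C/\psi$-Lipschitz on $\mathbf L_2$. By Anderson's lemma at each point, and since $\mathbf E\|\Pi e\|_2^2=o(\psi^2)$,
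$$\mathbf E\mathcal L(u-(1-\Pi)e)\ge\mathbf E\mathcal L(e)-o(1)$$
for every fixed function $u$. Gaussian concentration shows that, for fixed $\delta>0$, the event
$$\mathcal A=\{\mathcal L(\tilde f-(1-\Pi)f_0)\le\mathbf E\mathcal L(e)-\delta\}$$
has $\mathbf P_0(\mathcal A)\le e^{-cN}$. Therefore $\mathbf P(\mathcal A)\le(\mathcal D+\ln2)/(cN)\to0$, uniformly in $\hat f$. Together with (4.7) and $\mathbf P(f\in\Theta)\to1$, this gives
$$R_n\ge\psi^2(\mathbf E\mathcal L(e))^{2/r}-o(\psi^2).$$

Finally, replace $\varsigma$ by $\operatorname{sign}\sin2\pi x$ in the sum in (4.8). The $\varsigma_{il}$ become independent symmetric signs, so the sum becomes equidistributed with $\sum\pi_{\mathbf c}(E_{\mathbf c}G_{\mathbf c})^{2\beta}$. The change is small in $\mathbf L_1$, uniformly in $n$, when the degree of $\varsigma$ is large. Let $x_0$ and this degree tend to infinity, and take the supremum over $K$ and $G$. □

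The upper bound requires four more lemmas. Consider a product of $d$ filtered probability spaces. Let $D_{\mathbf m}$ be the product of the martingale difference operators of orders $m_1,\dots,m_d$ in the respective variables; order 0 means conditional expectation at time 0. On $\mathbb T^d$ we use the dyadic filtrations.

An *array* is a family of real functions $H_{\mathbf m}=D_{\mathbf m}H_{\mathbf m}$. We write
$$h=\sum H_{\mathbf m},\qquad S^2=\sum H_{\mathbf m}^2,\qquad h_a=\sum_{m_1=a}H_{\mathbf m}.$$
Burkholder's inequality, applied in each variable, gives
$$\|h\|_s\le C\Big(\sum\|H_{\mathbf m}\|_s^2\Big)^{1/2},\qquad2\le s<\infty.\tag{4.9}$$

**Lemma 2.** *Let $d\ge2$ and $K$ be fixed. Consider arrays indexed by $\{1,\dots,J\}^d$, with $|H_{\mathbf m}|\le1$ and at most $K$ nonzero members on each line parallel to an axis. Uniformly over such arrays,*
$$\Big\|\sum_ah_a^2-S^2\Big\|_2=o(J^{d-1}).$$

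*Proof.* Let $X_{al}$ be the sum of the $H_{\mathbf m}$ with $m_1=a$ and $m_2=l$, and let $X_{a,<l}=\sum_{l'<l}X_{al'}$. Then
$$X:=\sum_ah_a^2-\sum_{a,l}X_{al}^2=2\sum_l\sum_aX_{al}X_{a,<l}.$$
The terms with different $l$ are orthogonal. If $d=2$ they are bounded, so $\|X\|_2=O(\sqrt J)$, which is the assertion.

Let $d\ge3$ and use induction. Applying the hypothesis for each $a$, with the first variable frozen, we get $\|\sum X_{al}^2-S^2\|_2=o(J^{d-1})$. Further,
$$\|X\|_2^2=4\sum_{a,a'}\sum_l\int X_{al}X_{a'l}\,V_l,\qquad V_l=X_{a,<l}X_{a',<l}.$$
By (4.9),
$$\|X_{al}X_{a'l}\|_2\le CJ^{d-3},\qquad\|V_l\|_2\le CJ^{d-2},\qquad\|V_l-V_{l'}\|_2\le C\sqrt\delta J^{d-2}\ \ \text{if }|l-l'|\le\delta J.$$
Split the range of $l$ into $O(1/\delta)$ intervals $L$ of length at most $\delta J$, and freeze $V_l$ on each. The total error is at most $C\sqrt\delta J^{2d-2}$.

Now apply the induction hypothesis to the arrays $\frac12(H_{a,\cdot}\pm H_{a',\cdot})$, restricted to $m_2\in L$, and subtract. This yields
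$$\Big\|\sum_{l\in L}X_{al}X_{a'l}\Big\|_2\le n_{aa'}+o(J^{d-2}),$$
where $n_{aa'}$ counts the positions at which both $H_{a,\cdot}$ and $H_{a',\cdot}$ are nonzero. Since $\sum n_{aa'}\le K^2J^{d-1}$, we obtain $\|X\|_2^2\le(C\sqrt\delta+o(1))J^{2d-2}$. □

**Lemma 3.** *Let $d\geq 2$, $w_0$ and $C_0$ be fixed. Consider arrays on $\mathbb T^d$ indexed by the $\mathbf m$ with $\min m_i\ge1$ and $||\mathbf m|-J|\le w_0$, and satisfying $|H_{\mathbf m}|\le C_0J^{-(d-1)/2}$. Uniformly over such arrays,*
$$\|h\|_r-\gamma_r\|S\|_r\to0,\qquad1\le r<\infty.$$

*Proof.* Parts (a) and (b) below hold uniformly over all products of filtered probability spaces. Note that $S^2\le C_1$ for some constant $C_1$.

(a) *We have $\int\exp(\mathrm ih+S^2/2)\to1$.* The $h_a$ are martingale differences in the first variable, and $\sum\|h_a\|_4^4\to0$ by (4.9). Stop the product $\prod_a(1+\mathrm ih_a)$ as soon as $\sum h_a^2$ exceeds $C_1+1$. The stopped product has mean 1, and its squared modulus is at most $e^{C_1+1}(1+\max h_a^2)$.

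By Lemma 2, $\sum h_a^2-S^2\to0$ in probability. Since $1+\mathrm ix=\exp(\mathrm ix+x^2/2+O(|x|^3))$, the stopped product minus $\exp(\mathrm ih+S^2/2)$ tends to zero in probability. Both are bounded in $\mathbf L_2$, and (a) follows.

(b) *Fix $t$ and put $\Psi=\exp(\mathrm ith+t^2S^2/2)$. If $|\Phi_i|\le1$ and $\Phi_i$ does not depend on $x_i$, then $\int(\Psi-1)\Phi_1\cdots\Phi_d\to0$.* Take two independent copies $x_i^0,x_i^1$ of each variable. For $\omega\in\{0,1\}^d$ let $x^\omega=(x_i^{\omega_i})_i$, and let $\Psi^\omega$ be $\Psi(x^\omega)$, conjugated when $|\omega|$ is odd. Applying the Cauchy–Schwarz inequality once in each variable, we get
$$\Big|\int(\Psi-1)\prod_i\Phi_i\Big|^{2^d}\le\int\prod_\omega(\Psi^\omega-1).$$
It suffices to show that $\int\prod_{\omega\in O}\Psi^\omega\to1$ for every subset $O$ of $\{0,1\}^d$.

The functions $t\sum_{\omega\in O}(-1)^{|\omega|}H_{\mathbf m}(x^\omega)$ form an array in the $d$ variables $(x_i^0,x_i^1)$. Its sum of squares differs from $t^2\sum_OS^2(x^\omega)$ by multiples of $\sum_{\mathbf m}H_{\mathbf m}(x^\omega)H_{\mathbf m}(x^{\omega'})$ with $\omega\ne\omega'$. If $\omega_i\ne\omega_i'$, the terms of this sum with different $m_i$ are orthogonal, so its $\mathbf L_2$-norm is $O(J^{-1/2})$. Now apply (a).

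(c) The sets $\{y\in\Sigma:y\ge z\}$, with $z\ge0$ and $|z|<1$, are homothetic copies of $\Sigma$. By Vitali's theorem, finitely many disjoint ones, with relative volumes $v_l\le\delta$, cover all but a fraction $\delta$ of $\Sigma$. Let $z^l$ be their parameters and put
$$\mathbf c^l=\lfloor Jz^l\rfloor,\qquad\mathcal B_l=\{\mathbf m:m_i>c_i^l\text{ for all }i\}.$$
For large $J$, the $\mathcal B_l$ cut out disjoint parts of the array. Denote their sums, square functions and exponentials by $h^{(l)},S_l,\Psi_l$; then $S_l^2\le Cv_l$. The remaining members have sum of squares at most $C\delta$. Discarding them changes $\int e^{\mathrm ith}$ and $\int e^{-t^2S^2/2}$ by $O(\sqrt\delta)$.

In $\int\prod_le^{\mathrm ith^{(l)}}$, replace the factors by $e^{-t^2S_l^2/2}$ one at a time. We have
$$e^{\mathrm ith^{(l)}}-e^{-t^2S_l^2/2}=(\Psi_l-1)e^{-t^2S_l^2/2},$$
and this differs from $\Psi_l-1$ by $O(v_l^{3/2})$ in $\mathbf L_1$.

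Every $\mathbf m\notin\mathcal B_l$ has $m_i\le c_i^l$ for some $i$, and then $H_{\mathbf m}$ does not depend on $x_i$ within a box of level $\mathbf c^l$. So on each such box the product of the other factors has the form $\Phi_1\cdots\Phi_d$, and (b) applies. The total change is $o(1)+O(\sqrt\delta)$.

Thus $\int e^{\mathrm ith}-\int e^{-t^2S^2/2}\to0$ for every $t$. Along any subsequence on which $S$ converges in law, $h$ has the same limit law as $S\xi$, with $\xi$ independent of $S$. Moments converge by (4.9). □

**Lemma 4.** *Fix $L$. Let $X_{\mathbf t}$, $\mathbf t\in\mathcal T$, be uniformly bounded, with $X_{\mathbf t}$ constant on boxes of level $\mathbf t+L$. Then, for fixed $L'\ge0$,*
$$\Big\|\sum_{\mathbf t}(X_{\mathbf t}-E_{\mathbf t-L'}X_{\mathbf t})\Big\|_2=o(M).$$

*Proof.* Average one variable at a time. This writes each summand as a sum of $d$ bounded terms, where the $i$-th contains only martingale differences of orders in $(t_i-L',t_i+L]$ in the variable $x_i$. For fixed $i$, each term is orthogonal to all but $O(J^{d-2})$ of the others. So the squared norm is $O(J^{2d-3})$. □

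The next lemma is a Littlewood–Paley inequality with the Gaussian constant.

**Lemma 5.** *Fix $B,w,b$ and $1\le s<\infty$. Let real functions $F_\nu$ satisfy*
$$U_{\mathbf t}:=E_{\mathbf t-b}\sum_{\nu\in\mathcal N_{\mathbf t}}F_\nu^2\le1,\qquad\mathbf t\in\mathcal T.$$
*Put $h^{\mathbf t}=\sum_{\nu\in\mathcal N_{\mathbf t}}\varphi_\nu^*F_\nu$ and $h=\sum_{\mathbf t}h^{\mathbf t}$. Then, uniformly in $F$,*
$$\|h\|_s\le\gamma_s\Big\|\Big(\sum U_{\mathbf t}\Big)^{1/2}\Big\|_s+o(\sqrt M).$$

*Proof.* The function $\mathsf k_{\mathbf t}(x-\cdot)$ varies by a bounded factor on each box of level $\mathbf t-b$. Hence (4.2) and the Cauchy–Schwarz inequality give
$$|h^{\mathbf t}|\le C\,\mathsf k_{\mathbf t}*U_{\mathbf t}^{1/2}.\tag{4.10}$$
The same bound holds for the scaled derivatives and primitives of $h^{\mathbf t}$. In one variable,
$$\|D_mu\|_\infty\le C2^{-m}\|u'\|_\infty\ \ (m\ge1),\qquad\|D_mu\|_\infty\le C2^m\|\partial^{-1}u\|_\infty.$$
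Using the first bound where $m_i\ge t_i$ and the second elsewhere, we obtain
$$\|D_{\mathbf m}h^{\mathbf t}\|_\infty\le C2^{-|\mathbf m-\mathbf t|}.\tag{4.11}$$

Keep only those $H_{\mathbf m}=D_{\mathbf m}h$ for which $\mathbf m$ is within distance $w_0$ of $\mathcal T$. By (4.9) and (4.11), the discarded part has norm at most $\delta\sqrt M$ if $w_0$ is large. Lemma 3 applies to the retained array divided by $\sqrt M$. Since its sum of squares $S^2$ is at most $CM$, it remains to prove that
$$\Big\|\Big(S^2-\sum U_{\mathbf t}\Big)_+\Big\|_1=o(M).\tag{4.12}$$

Group the retained $\mathbf m$ and the $\mathbf t\in\mathcal T$ according to the cube, in a partition of $\mathbb N^{d-1}$ into cubes of side $L$, that contains their first $d-1$ coordinates. The groups containing no $\mathbf t$ contribute $O(J^{d-2})$. There are at most $2M/L^{d-1}$ other groups. For such a group $\mathcal B$, pick $\mathbf t_0\in\mathcal B\cap\mathcal T$ and put
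$$X_{\mathcal B}=\sum_{\mathbf m\in\mathcal B}H_{\mathbf m}^2-\sum_{\mathbf t\in\mathcal B}U_{\mathbf t}.$$

Let $I$ be a box of level $\mathbf t_0-L'$, with $L'$ large compared with $L,w_0,b$. The projection $P=\sum_{\mathbf m\in\mathcal B}D_{\mathbf m}$ commutes with multiplication by $1_I$, and $\int_I\sum_{\mathcal B}H_{\mathbf m}^2=\|1_IPh\|_2^2$. Split $h$ into three parts.

- The part $h'$ comes from $1_IF_\nu$ with $\mathbf t\in\mathcal B$. Since $\sum|\varphi_\nu|^2\le1$, we have $\|h'\|_2^2\le\int_I\sum_{\mathcal B}U_{\mathbf t}\le L^{d-1}|I|$.
- The part $h''$ comes from $(1-1_I)F_\nu$ with $\mathbf t\in\mathcal B$. By (4.10), $\|1_Ih''\|_2^2\le|I|$ if $L'$ is large enough.
- The part $h'''$ comes from $\mathbf t\notin\mathcal B$. By (4.11), $\|1_IPh'''\|_2^2\le CL^{d-2}|I|$, with $C$ independent of $L$.

The triangle inequality gives $E_{\mathbf t_0-L'}X_{\mathcal B}\le CL^{d-3/2}$. The sum of these averages over the groups is at most $CM/\sqrt L$. By Lemma 4, it differs from $\sum X_{\mathcal B}$ by $o(M)$ in $\mathbf L_2$. Since $L$ is arbitrary, (4.12) follows. □

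**Proof of Theorem 2.** We choose first $B$, then $w$, then $b$. Write $\|X\|_*=(\mathbf E\|X\|_{\bar r}^{\bar r})^{1/\bar r}$; this dominates $(\mathbf E\|X\|_r^2)^{1/2}$.

Soft thresholding is 1-Lipschitz. The first rule in (2.5) is 2-Lipschitz in $\mathbf L_2$ of each box of level $\mathbf t-b$. By (4.1) and (4.10), the term $\Delta_f$ in (4.3) changes $\hat f^M$ by at most $CM\|\Delta_f\|_{\bar r}=o(\psi)$ in $\mathbf L_{\bar r}$. So assume $\Delta_f=0$. Then
$$\hat f^M-f=\sum\chi_\nu F_\nu,\qquad F_\nu=\hat f_\nu-f_\nu,$$
and $z_\nu=Y_\nu-f_\nu$ is a stationary Gaussian field with variance $\sigma_\nu^2$.

*Step 1: the thresholded bands.* Consider the $\nu$ outside all $\mathcal N_{\mathbf t}$ with $|\mathbf j(\nu)|=J+l$. Let $\bar\sigma_l^2=\sum\sigma_\nu^2$ and $S_l^2=\sum f_\nu^2$, the sums being over these $\nu$. Put $s=\min(p,\bar r)$. Counting and (4.1) give
$$\bar\sigma_l^2\le C\psi^22^l(1+|l|)^{d-1},\qquad\|S_l\|_s\le C\psi2^{-\alpha l}.$$
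Moreover $\bar\sigma_l=o(\psi)$ for $|l|\le w$.

For these bands,
$$|F_\nu|\le\min(|f_\nu|,2l_+\sigma_\nu)+(|z_\nu|-l_+\sigma_\nu)_+.$$
By (4.1), their contribution to $\|\hat f^M-f\|_*$ is at most
$$C\|S_l\|_s^{s/\bar r}(l_+\bar\sigma_l)^{1-s/\bar r}+C\bar\sigma_le^{-l_+^2/(4\bar r)},$$
and also at most $C(1+l_+)\bar\sigma_l$.

For $l>0$, the first term of the display is $\psi$ times a power of $l$ times $2^{-l((2\alpha+1)s-\bar r)/(2\bar r)}$. This decays geometrically, by $\mathcal F_1$. For $l\le w$ use the second bound. Altogether these bands contribute at most $(\delta_w+o(1))\psi$, where $\delta_w\to0$ as $w\to\infty$.

*Step 2: reduction to local quadratic losses.* Let
$$h=\sum_{\mathbf t}\sum_{\nu\in\mathcal N_{\mathbf t}}\chi_\nu F_\nu,\qquad V_{\mathbf t}=E_{\mathbf t-b}\sum_{\nu\in\mathcal N_{\mathbf t}}F_\nu^2.$$
From (2.5), $V_{\mathbf t}\le2\sum_\nu(E_{\mathbf t-b}z_\nu^2+\sigma_\nu^2)$. Hence $MV_{\mathbf t}(x)/\psi^2$ has uniformly bounded moments of every order.

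Split the $F_\nu$ according to whether $MV_{\mathbf t}/\psi^2$ exceeds a large constant $x_0$. The functions $h^{\mathbf t}$ have frequencies in boundedly many dyadic blocks each, with bounded overlap. So (4.1) and (4.10) give, for any family $F$,
$$\Big\|\sum h^{\mathbf t}\Big\|_{\bar r}\le C\Big(\sum\|U_{\mathbf t}^{1/2}\|_{\bar r}^2\Big)^{1/2}.$$
This shows that the part above $x_0$ has $\|\cdot\|_*$-norm at most $Cx_0^{-1/\bar r}\psi$. To the other part we apply Lemma 5, for each realization.

For fixed $x$, the variables $V_{\mathbf t}(x)$ are independent within each parity class of $(t_1,\dots,t_{d-1})$, because they depend on disjoint sets of frequencies. Thus $\|\sum(V_{\mathbf t}-\mathbf EV_{\mathbf t})\|_*=o(\psi^2)$. Letting $x_0\to\infty$, we conclude that
$$(\mathbf E\|h\|_r^2)^{1/2}\le\gamma_r\Big\|\Big(\sum\mathbf EV_{\mathbf t}\Big)^{1/2}\Big\|_r+o(\psi).\tag{4.13}$$

*Step 3: the local Pinsker bound.* Let $y=\vartheta+z$, where $z$ is a centered Gaussian vector whose covariance is at most $\epsilon^2$ and has trace $\tau$. Stein's identity gives
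$$\mathbf E|(1-\tau/|y|^2)_+y-\vartheta|^2\le\mathbf E\varkappa(|y|^2)+4\epsilon^2\le\frac{\tau|\vartheta|^2}{\tau+|\vartheta|^2}+4\epsilon^2.$$
Here $\varkappa(x)=x-\tau$ for $x\le\tau$ and $\varkappa(x)=\tau-\tau^2/x$ for $x>\tau$; the last step uses its concavity.

Apply this in $\mathbf L_2$ of each box of level $\mathbf t-b$. For arbitrary numbers $\lambda_\nu$,
$$\mathbf EV_{\mathbf t}\le\sum_{\nu\in\mathcal N_{\mathbf t}}\big(\lambda_\nu^2\sigma_\nu^2+(1-\lambda_\nu)^2E_{\mathbf t-b}f_\nu^2\big)+C2^{-db}\psi^2/M,\tag{4.14}$$
with $C$ independent of $b$.

Take $\lambda_\nu=(1-cAa_\nu)_+$, and let $u_{\mathbf t}^2=E_{\mathbf t-b}\sum_{\mathcal N_{\mathbf t}}g_\nu^2$. The bias terms sum to at most $A^4c^2u_{\mathbf t}^2$. On the support of $\chi_\nu$ we have $\lambda_\nu\le(1-c\langle k\rangle^\alpha)_+$. Summing first over $k_d\ne0$, we find, uniformly in $c$,
$$\sum\lambda_\nu^2\sigma_\nu^2\le2\kappa\epsilon^2c^{-1/\alpha}\prod_{i<d}\ \sum_{\lfloor\nu_i/B\rfloor=t_i}\ \sum_{k_i\ne0}\frac{\chi^2(B\log_2|k_i|-\nu_i)}{|k_i|}.$$
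Since $\int\chi^2=1$, each factor of the product tends to $2\ln2$. So the right side is $(1+o(1))\kappa\mu_n\epsilon^2c^{-1/\alpha}/M$.

Minimize over $c$ using (2.3). The choice $\lambda_\nu=1$ also shows that $M\mathbf EV_{\mathbf t}\le C\psi^2$. Hence, for a suitable constant $C_2$ and $\hat u_{\mathbf t}=\min(\sqrt Mu_{\mathbf t},C_2)$,
$$M\,\mathbf EV_{\mathbf t}\le\psi^2\big(A^{4\beta}\hat u_{\mathbf t}^{2\beta}+C2^{-db}+o(1)\big).\tag{4.15}$$

*Step 4: the $\mathbf L_p$-constraint.* Take $K=J$ in (2.4). Write $\mathbf c\sim\mathbf t$ if $\pi_{\mathbf c}>0$ and $c_i=t_i$ for all $i<d$. For each $\mathbf t\in\mathcal T$, these $\mathbf c$ satisfy $t_d-d<c_d\le t_d$ and have total weight $\bar\pi=(d-1)!/J^{d-1}\sim1/M$.

Put $\hat u_{\mathbf c}=\hat u_{\mathbf t}$ if $\mathbf c\sim\mathbf t$, and $\hat u_{\mathbf c}=0$ for all other $\mathbf c$. As $b\ge d$, the function $\hat u_{\mathbf c}$ is constant on boxes of level $\mathbf c$.

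Let $v_{\mathbf c}$ be any functions with values in $[0,1]$ that are constant on boxes of level $\mathbf c$. Put
$$\bar v_{\mathbf t}=E_{\mathbf t-b}\sum_{\mathbf c\sim\mathbf t}(\pi_{\mathbf c}/\bar\pi)v_{\mathbf c}.$$
Apply Lemma 5 with $s=q$, $\varphi_\nu=\tilde\chi_\nu$ and $F_\nu=g_\nu\bar v_{\mathbf t}/u_{\mathbf t}$, where $0/0=0$. Call the resulting function $h_v$. Then
$$\int gh_v=\sum_{\mathbf t}\int u_{\mathbf t}\bar v_{\mathbf t},\qquad U_{\mathbf t}\le E_{\mathbf t-b}\sum_{\mathbf c\sim\mathbf t}(\pi_{\mathbf c}/\bar\pi)v_{\mathbf c}^2.$$
Hölder's inequality and Lemmas 5 and 4 give, uniformly in $v$ and in $f\in\Theta$,
$$\sum\pi_{\mathbf c}\int\hat u_{\mathbf c}v_{\mathbf c}\le\bar\pi\sqrt{MQ}\,\|h_v\|_q\le\gamma_q\sqrt Q\,\Big\|\Big(\sum\pi_{\mathbf c}v_{\mathbf c}^2\Big)^{1/2}\Big\|_q+o(1).$$

The last norm is the maximum of $\sum\pi_{\mathbf c}\int v_{\mathbf c}E_{\mathbf c}G_{\mathbf c}$ over the arrays $G$ admissible in (2.4). Both $v$ and $G$ range over compact convex sets of finite dimension. By the minimax theorem, some admissible $G$ satisfies
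$$\sum\pi_{\mathbf c}\int\big(\hat u_{\mathbf c}-\gamma_q\sqrt Q\,E_{\mathbf c}G_{\mathbf c}\big)_+=o(1).$$
Since the $\hat u_{\mathbf c}$ are bounded, it follows that
$$\Big\|\Big(M^{-1}\sum\hat u_{\mathbf t}^{2\beta}\Big)^{1/2}\Big\|_r\le\Lambda(\gamma_q^2Q)^{\beta/2}+o(1).$$

Combining this with Step 1, (4.13) and (4.15), we obtain
$$\limsup_{n}\ \sup_\Theta\ \psi^{-1}\big(\mathbf E\|\hat f^M-f\|_r^2\big)^{1/2}\le\gamma_rA^{2\beta}\Lambda(\gamma_q^2Q)^{\beta/2}+\delta_w+C2^{-db/2}.$$
As $A\to1$ when $B\to\infty$, the theorem is proved. □

**Proof of Corollary 2.** Let $\eta=\|\sqrt2\cos2\pi x\|_q$. Choose $\varphi$ on $\mathbb T$ with $\|\varphi\|_p=1$ and $\int\varphi(x)\sqrt2\cos2\pi x\,dx=\eta$.

Take Pinsker's spectrum $\tau_k^2$ from Step 1 of the proof of Theorem 1, with $K=1$ and $\sum\langle k\rangle^{2\alpha}\tau_k^2=\eta^2Q$. Draw $k$ with probabilities proportional to $\langle k\rangle^{2\alpha}\tau_k^2$, draw $U$ uniformly on $\mathbb T$, and put
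$$\partial^\alpha f(x)=\sqrt Q\,\varphi(k\cdot x+U).$$
Then $f\in\Theta$. The field $f$ is stationary, and its spectrum is at least $\tau_k^2$. So the average risk of every linear estimator is at least
$$\sum_k\frac{\epsilon^2\tau_k^2}{\epsilon^2+\tau_k^2}\sim P_n(\eta^2Q).$$
The polar representation of a normal pair gives $\gamma_q^q=\Gamma(1+q/2)\eta^q$. Finally, $\Gamma(1+q/2)<1$ for $1\le q<2$. □
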